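# On the Measurability of Qualitative Belief Induced by a Borel Possibility Correspondence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model with both qualitative and probabilistic beliefs requires "the agent believes $E$" to be an event whenever $E$ is one. This paper determines which information sets meet the requirement when the state space is standard Borel and the possibility correspondence has a Borel graph. No introspective property is assumed. The requirement is equivalent to each of two conditions: (i) the correspondence contains no copy of the observation of one coordinate of a Cantor square; and (ii) for every event $F$, a single probability measure is positive on every uncountable intersection of $F$ with an information set. This extends Purves's theorem on bimeasurable functions to relations. I derive implications for priors, types, and probability-one belief. The sufficiency of (i) is a theorem of ZFC, but it cannot be proved in Zermelo set theory with choice.

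## 1 Introduction

An agent qualitatively believes an event when it contains every state she considers possible. To assign probabilities to her beliefs, the set of states at which she believes an event must itself be an event. Fukuda [5] builds this requirement into his definition of an epistemic model. He also requires every information set to have positive prior probability. He does not assume that the information sets form a partition, and his consistency conditions determine them only up to null sets.

This paper asks which information sets satisfy the first requirement, which I call Measurability. Throughout, the state space is standard Borel and the possibility correspondence has a Borel graph.

Consider an agent who learns a lower bound on each of $d$ real quantities. For every $d$, her belief is truthful and positively introspective, and a Gaussian prior is positive on all her information sets. Yet Measurability holds for $d\le2$ and fails for $d\ge3$ (Example 1). Adding Fukuda's consistency conditions does not guarantee it either (Example 2).

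The main result (Theorem 1) gives two answers. First, there is only one obstruction. If Measurability fails, then on some part of the state space the agent observes one coordinate of a square and nothing about the other. Second, there are only two ways to obtain Measurability. It holds exactly when, within each event, every information set is either countable or has positive probability under one measure chosen for that event. The sufficiency of these two alternatives is classical. The theorem shows that they are also necessary.

Three implications follow. First, Fukuda's two requirements are linked: if Measurability holds and all information sets are uncountable, then some prior is positive on all of them (Corollary 1). Second, for non-empty information sets, Measurability holds iff qualitative belief in each event is probability-one belief under some type mapping concentrated on the information sets (Corollary 2). Third, these type mappings can be obtained by conditioning priors on the information sets iff Measurability survives the addition of an unobserved continuous variable (Corollary 3).

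The proof of the main result uses sets far larger than the state space. Some such step is unavoidable. The result cannot be proved in Zermelo set theory with choice, even for a truthful, positively introspective agent who satisfies all the consistency conditions (Theorem 2).

### Related Literature

Three lines of work are relevant. The first concerns measurability in epistemic models. Fukuda [5] and Meier [12] require qualitative belief or knowledge to preserve events. Green [6] studies the failure of this property for uncountable partitions. Brandenburger and Dekel [2] work with probability-one belief instead.

The second concerns images of Borel sets. The closest result is due to Purves [15] (see also [11]): a Borel function maps Borel sets to Borel sets iff only countably many of its fibers are uncountable. This settles the question for a partition generated by a Borel signal. Holický and Zelený [7] prove a related converse to the Arsenin–Kunugui projection theorem. Applied to the projection of a relation, Purves's theorem tells when *every Borel subrelation* has a Borel projection. That is much stronger than Measurability, and it fails even for an uninformed agent on $[0,1]$. I am not aware of an earlier characterization of Measurability for overlapping information sets.

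The third supplies methods. Lemma 2 computes category quantifiers as in Vaught [17]. It then bounds the number of infinitary formulas of a given height and makes them countable by forcing, an idea found in Friedman [4] and Stern [16]. Lemma 3 adapts the generic enumerations of [4]. Theorem 2 is a reduction to an unprovability theorem of [4], by means of ill-founded hierarchies in the spirit of [3].

## 2 A Borel Epistemic Structure

### 2.1 Information Sets and Qualitative Belief

Let $\langle\Omega,\Sigma\rangle$ be a non-empty standard Borel space. Members of $\Sigma$ are *events*. A *Borel correspondence* is a map $P:\Omega\to\Sigma$ whose graph $\{(\omega,\omega')\mid\omega'\in P(\omega)\}$ is Borel. The *information set* $P(\omega)$ may be empty unless otherwise stated. The Borel graph is an additional assumption relative to [5].

Qualitative belief in $E$ is
$$K(E):=\{\omega\in\Omega\mid P(\omega)\subseteq E\}.$$
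The correspondence satisfies *Measurability* if $K(E)\in\Sigma$ for all $E\in\Sigma$. Equivalently, $\{\omega\mid P(\omega)\cap F\neq\emptyset\}$ is an event for every event $F$.

### 2.2 Prior, Types, and Consistency

A *prior* is a probability measure $\mu$ on $\Sigma$. A *type mapping* is a Markov kernel $t:\Omega\times\Sigma\to[0,1]$. All measures are countably additive. Probability-one belief is $B^1(E):=\{\omega\mid t(\omega,E)=1\}$.

A *structure* $\langle\Omega,\Sigma,\mu,P,t\rangle$ may satisfy the following conditions from [5].

- *Positivity:* $\mu(P(\omega))>0$ for all $\omega$.
- *Invariance:* $\mu(E)=\int t(\omega,E)\,\mu(d\omega)$ for all $E$.
- *Entailment:* $t(\omega,P(\omega))=1$ for all $\omega$.
- *Self-Evidence:* $\omega'\in P(\omega)$ implies $t(\omega',\cdot)=t(\omega,\cdot)$.

A structure satisfying all four is a regular model in Fukuda's sense exactly when it also satisfies Measurability.

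### 2.3 Diagonals and Grids

Let $\mathcal C:=2^{\mathbb N}$ be the Cantor space. A *diagonal* indexed by $J$ consists of maps $x,y:J\to\Omega$ such that $y(j)\in P(x(j'))$ iff $j=j'$. It is a *Cantor diagonal* if $J=\mathcal C$ and both maps are Borel.

A *grid* consists of a Borel map $x:\mathcal C\to\Omega$ and a Borel injection $y:\mathcal C^2\to\Omega$ such that
$$y(s,u)\in P(x(s'))\iff s=s'.$$
Among the states $y(\cdot,\cdot)$, the agent at $x(s)$ rules out exactly those whose first coordinate is not $s$. Fixing $u$ in a grid gives a Cantor diagonal.

## 3 Results

### 3.1 Main Result

Proofs and examples are in the Appendix.

**Theorem 1.** *For a Borel correspondence $P$ on a standard Borel space, the following are equivalent.*

1. *$P$ satisfies Measurability.*
2. *$P$ has no grid.*
3. *For every event $F$ there is a probability measure $\nu_F$ such that, at every state $\omega$, either $P(\omega)\cap F$ is countable or $\nu_F(P(\omega)\cap F)>0$.*

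I make three remarks. First, the theorem contains that of Purves. If $P(\omega)=g^{-1}(\{\omega\})$ for a Borel map $g$, then Measurability says that $g$ maps events to events. Since the fibers are disjoint, (3) says that only countably many are uncountable.

Second, the measure in (3) must be allowed to depend on $F$. The correspondence $P(\cdot)=[0,1]$ satisfies Measurability, and every probability measure on $[0,1]$ has an uncountable null event.

Third, it is not enough to check (3) for $F=\Omega$, as Example 1 shows.

### 3.2 Positive Probability of Information Sets

**Corollary 1.** *Let $P$ be a Borel correspondence satisfying Measurability.*

1. *If all information sets are uncountable, then the priors satisfying Positivity are dense in total variation.*
2. *If a type mapping satisfies Entailment and Self-Evidence, then only countably many types occur at states with uncountable information sets. Every other type is purely atomic.*

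Part 1 makes no claim about Invariance. Part 2 uses neither a prior nor a partition. It shows that dropping Positivity from a regular model in this setting does not make room for uncountably many non-atomic types.

### 3.3 Qualitative Belief as Probability-One Belief

Entailment gives $K(E)\subseteq B^1(E)$. In a discrete regular model the two sides coincide [5, Corollary 2]. In the present setting, Measurability says precisely that equality can be attained one event at a time.

**Corollary 2.** *A Borel correspondence with non-empty values satisfies Measurability iff, for every event $E$, some type mapping satisfies Entailment and $B^1(E)=K(E)$. In that case, for every event $E$, a Borel map assigns to each $\omega\notin K(E)$ a state in $P(\omega)\setminus E$.*

Thus an agent with measurable beliefs can measurably name a counterexample to any event that she fails to believe. The next result determines when the types can be Bayes conditional probabilities.

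**Corollary 3.** *For a Borel correspondence $P$ with non-empty values, the following are equivalent.*

1. *$P$ has no Cantor diagonal.*
2. *The correspondence $\hat P(\omega,u):=P(\omega)\times\mathcal C$ on $\Omega\times\mathcal C$ satisfies Measurability.*
3. *For every event $E$, some prior $\mu$ satisfies Positivity and $K(E)=\{\omega\mid\mu(E\mid P(\omega))=1\}$.*

The types in these two corollaries need not satisfy Invariance or Self-Evidence.

### 3.4 The Role of the Axiom of Replacement

Let ZC denote Zermelo set theory with choice. It has the axiom of separation but not the axiom of replacement.

**Theorem 2.** *Neither of the following consequences of Theorem 1 is provable in ZC.*

1. *Every Borel correspondence with no diagonal of size three satisfies Measurability.*
2. *If a structure satisfies Positivity, Invariance, Entailment, and Self-Evidence, and its Borel correspondence is reflexive, transitive, and has no grid, then it satisfies Measurability.*

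## 4 Concluding Remarks

For Borel correspondences on standard Borel spaces, the measurability of qualitative belief has one obstruction and a probabilistic characterization. Within each event, all uncountable information sets must have positive probability under a common measure.

Two questions remain open here. One is whether a similar characterization holds for larger $\sigma$-algebras or for graphs that are not Borel. The other is whether the implication from (1) to (3) in Theorem 1 is provable in ZC. Theorem 2 concerns only the implication from (2) to (1).

## A Appendix

### A.1 Preliminaries

Identify $\mathcal C$ with the power set of $\mathbb N$, and let $\lambda$ be its coin-tossing measure. For a relation $R$, write $R_x:=\{y\mid(x,y)\in R\}$. Grids and diagonals of $R$ are those of $x\mapsto R_x$.

I use the following standard facts from [10].

- Borel injections preserve Borel sets (Lusin–Souslin).
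- A Borel relation with countable sections has a Borel projection and a Borel selection on it (Lusin–Novikov).
- A Borel relation with non-empty sections has a universally measurable selection (Jankov–von Neumann).
- For Borel $R$, the condition "$R_x$ is uncountable" is analytic, uniformly in a code for $R$ (Mazurkiewicz–Sierpiński).
- Analytic sets have the Baire property. A set with the Baire property in a product of Polish spaces is comeager iff comeager many of its sections are comeager (Kuratowski–Ulam).

For a non-empty Polish space $T$, let $C(\mathcal C,T)$ be the Polish space of continuous maps with the uniform topology. Say that $h:\mathcal C\to T$ *respects* $O\subseteq T^n$ if $(h(u_1),\dots,h(u_n))\in O$ for all pairwise distinct $u_1,\dots,u_n$. Mycielski's theorems [13, 14] take the following form.

**(M1)** If $O$ is comeager, then comeager many $h\in C(\mathcal C,T)$ respect $O$.

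**(M2)** If $T=\mathcal C$ and $\lambda^n(O)=1$, then some Borel injection respects $O$.

To verify this form of (M1), it suffices to treat a dense open $O$ and, for each $k$, tuples whose length-$k$ prefixes are distinct. The resulting condition on $h$ is open by compactness. It is dense because one can approximate $h$ by a map that is constant on cylinders of some length $l\ge k$, and then perturb its $2^l$ values.

### A.2 Proof of Theorem 1

In the next three lemmas, $R\subseteq\mathcal C^2$ is Borel. Lemma 1 turns an almost-everywhere grid into a grid. Lemma 2 proves a category version of condition (3), and Lemma 3 passes from category to measure.

**Lemma 1.** *Let $Z$ be a non-empty Polish space. Let $x:Z\to\mathcal C$ and $y:Z\times\mathcal C\to\mathcal C$ be Borel, with each $y(z,\cdot)$ injective. Put*
$$G:=\{(z,z',u)\mid y(z,u)\in R_{x(z)}\setminus R_{x(z')}\}.$$
*If $G$ is comeager, or if $Z=\mathcal C$ and $\lambda^3(G)=1$, then $R$ has a grid.*

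*Proof.* There are a Borel map $g:\mathcal C\to Z$ and a Borel injection $k:\mathcal C\to\mathcal C$ such that $(g(a),g(b),k(c))\in G$ for all pairwise distinct $a,b,c$. In the measure case, use (M2) with $g=k$. In the category case, use (M1) with $T=Z\times\mathcal C$. Apply it both to the preimage of $G$ in $T^3$ and to the set of pairs in $T^2$ with different second coordinates.

Then $x^*(s):=x(g(0s))$ and $y^*(s,u):=y(g(0s),k(1u))$ form a grid. ∎

**Lemma 2.** *If $R$ has no grid, there are countably many non-empty Polish spaces $Z_n$ and Borel maps $f_n:Z_n\to\mathcal C$ such that, whenever $R_x$ is uncountable, $f_n^{-1}(R_x)$ is comeager for some $n$.*

*Proof. Step 1: formulas.* The atomic formulas are $\mathsf x_n$ and $\mathsf y_n$ for $n\in\mathbb N$. At $(x,y)\in\mathcal C^2$ they mean $n\notin x$ and $n\notin y$, respectively. For any *set* $\Psi$ of formulas, $\operatorname{nor}(\Psi)$ is a formula, which holds iff no member of $\Psi$ holds. Put $\top:=\operatorname{nor}(\emptyset)$ and $\bot:=\operatorname{nor}(\{\top\})$.

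Atoms have height $0$, and $\operatorname{nor}(\Psi)$ has height $\sup_{\psi\in\Psi}(\operatorname{ht}\psi+1)$. By transfinite iteration of the power set, the formulas of height at most a given ordinal form a set. The hereditarily countable formulas define exactly the Borel sets. Fix one, $\varphi$, that defines $R$.

*Step 2: sources.* A *source* is a map $\ell:I^{<\mathbb N}\to\mathcal C$, where $I$ is any non-empty set, such that $p\subseteq r$ implies $\ell(p)\subseteq\ell(r)$. For $p\in I^{<\mathbb N}$, let $\ell_p$ be the source $r\mapsto\ell(p^\frown r)$. Define a formula $\psi^\ell$ without $\mathsf y$-atoms by recursion:

- $\mathsf x_n^\ell:=\mathsf x_n$;
- $\mathsf y_n^\ell:=\top$ if $n\notin\ell(p)$ for all $p$, and $\mathsf y_n^\ell:=\bot$ otherwise;
- $\operatorname{nor}(\Psi)^\ell:=\operatorname{nor}(\{\psi^{\ell_p}\mid\psi\in\Psi,\ p\in I^{<\mathbb N}\})$.

By induction, $\operatorname{ht}\psi^\ell\le1+\operatorname{ht}\psi$, however large $I$ is.

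If $I$ is countable, define the Borel map $f_\ell:I^{\mathbb N}\to\mathcal C$ by $f_\ell(z):=\bigcup_k\ell(z|k)$. For hereditarily countable $\psi$,
$$x\models\psi^\ell\iff\{z\mid(x,f_\ell(z))\models\psi\}\text{ is comeager}.\tag{A}$$
This follows by induction. It is immediate for $\mathsf x_n$. For $\mathsf y_n$ the set is closed, so it is comeager iff it is the whole space. For $\operatorname{nor}(\Psi)$, the set is comeager iff the set associated with each $\psi\in\Psi$ is meager. A Borel set is meager iff it is comeager in no cylinder, and $f_\ell(p^\frown z)=f_{\ell_p}(z)$.

*Step 3: a countable family.* Take a countable transitive model $M$ of a sufficiently large finite fragment of ZFC, in which $\varphi$ is hereditarily countable. I use the forcing theorem, the maximal principle, and the absoluteness of $\Sigma^1_1$ and $\Pi^1_1$ statements for transitive models [9, Chapters 14 and 25].

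The recursion in Step 2 is absolute. By the height bound and separation in $M$,
$$\theta:=\operatorname{nor}(\{\varphi^\ell\mid\ell\in M\text{ is a source}\})$$
is an element of $M$. I claim that the countably many maps $f_\ell$ with $\ell\in M$ satisfy the lemma. Suppose not. By (A),
$$\text{some }x\text{ satisfies }\theta\text{ and has }R_x\text{ uncountable}.\tag{B}$$

*Step 4: a grid.* Take an infinite transitive set $I\in M$ with $\theta\in I$. Let $Z\subseteq I^{\mathbb N}$ be the dense $G_\delta$ set of sequences that are $M$-generic for $I^{<\mathbb N}$. For $z\in Z$, both $\theta$ and $\varphi$ are hereditarily countable in $M[z]$, so the sets they define have Borel codes there. Statement (B) is $\Sigma^1_1$ in these codes. Hence it holds in $M[z]$.

By the perfect set theorem, $M[z]$ contains a point $x\models\theta$ and a continuous injection $h:\mathcal C\to R_x$. Code $h$ by
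$$c:=\{(\sigma,n)\in2^{<\mathbb N}\times\mathbb N\mid n\in h(u)\text{ for all }u\supseteq\sigma\}.$$
The statement that $x\models\theta$ and $c$ codes a continuous injection into $R_x$ is $\Pi^1_1$, so it is true outside $M[z]$ as well.

Choose names $\dot x,\dot c\in M$ that are forced to have these properties. Their values $x(z)$ and $c(z)$ are Borel functions of $z\in Z$. Let $y(z,\cdot)$ be the injection coded by $c(z)$. Then $y(z,u)\in R_{x(z)}$ for all $z$ and $u$.

For words $p\in I^{<\mathbb N}$ and $\sigma\in2^{<\mathbb N}$ of equal length, put
$$\ell(p,\sigma):=\{n\mid p\Vdash(\sigma,n)\in\dot c\}.$$
This is a source on $I\times2$, and it belongs to $M$. By continuity of $y(z,\cdot)$ and the forcing theorem, $f_\ell=y$ on $Z\times\mathcal C$. In particular, $y$ is Borel.

Fix $z'\in Z$. Since $x(z')\models\theta$, it satisfies none of the formulas $\varphi^{\ell_r}$, for $r\in(I\times2)^{<\mathbb N}$. By (A), the set $\{(z,u)\mid y(z,u)\in R_{x(z')}\}$ is comeager in no cylinder, so it is meager. By Kuratowski–Ulam, the set $G$ of Lemma 1 is comeager. Hence $R$ has a grid, a contradiction. ∎

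**Lemma 3.** *Suppose $R$ has no grid. Let $Z$ be a non-empty Polish space and $f:Z\to\mathcal C$ a Borel map. There is a probability measure $\nu$ such that $\nu(R_x)>0$ whenever $f^{-1}(R_x)$ is comeager.*

*Proof.* Suppose there is no such measure. Then every fiber of $f$ is meager, since the point mass at a value with a non-meager fiber would serve. Hence $\{(z,z')\mid f(z)\ne f(z')\}$ is comeager.

Put $H:=C(\mathcal C,Z)$ and $Q:=C(\mathcal C,H)$. By (M1), there is a dense $G_\delta$ set $H_0\subseteq H$ such that $f\circ h$ is injective for all $h\in H_0$. For $h\in H$, let $m_h$ be the image of $\lambda$ under $f\circ h$. For $q\in Q$, let $m_q:=\int m_{q(s)}\,\lambda(ds)$.

*Step 1: a comeager set.* Let $D$ consist of those $(h,r_1,r_2,\dots)\in H_0\times Q^{\mathbb N}$ for which some $x$ satisfies
$$m_h(R_x)=1\quad\text{and}\quad m_{r_n}(R_x)=0\text{ for all }n.$$
These equalities are Borel conditions by Fubini's theorem, so $D$ is analytic.

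Fix $(r_n)$. By supposition, the measure $\sum_{n\ge1}2^{-n}m_{r_n}$ vanishes on some $R_x$ for which $f^{-1}(R_x)$ is comeager. By (M1), comeager many $h$ take all their values in $f^{-1}(R_x)$. Thus the section of $D$ at every $(r_n)$ is comeager in $H$. It follows that $D$ is comeager in $H\times Q^{\mathbb N}$.

*Step 2: from finite tuples to sequences.* There are dense $G_\delta$ sets $D_k\subseteq H\times Q^k$, for $k\ge0$, with the following property:

> If $(h,q_1,\dots,q_k)\in D_k$ for every $k$, then $(h,r_1,r_2,\dots)\in D$ for some sequence $(r_n)$ in which every $q_k$ occurs.

Choose dense open sets $O_1,O_2,\dots$ whose intersection lies in $D$. Call a finite tuple $(h,r_1,\dots,r_n)$ *good* if the section of every $O_j$ at that tuple is dense. By Kuratowski–Ulam, the good tuples of each length form a comeager set. By the same theorem, we can choose $D_k$ so that each $(h,q_1,\dots,q_k)\in D_k$ satisfies the following. For every $l\ge0$ and comeager many $(p_1,\dots,p_l)\in Q^l$, the tuple consisting of $h$ followed by any arrangement of $q_1,\dots,q_k,p_1,\dots,p_l$ is good.

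Let $h,q_1,q_2,\dots$ satisfy the hypothesis. By the Baire category theorem, there is $(p_i)\in Q^{\mathbb N}$ with two properties. It visits every non-empty open set infinitely often. Moreover, for every $k$, the tuple consisting of $h$ followed by any arrangement of $q_1,\dots,q_k$ and finitely many $p_i$ with distinct indices is good.

Start with the tuple $(h)$. At stage $j$ the current tuple is good. We can therefore append finitely many unused $p_i$ so that all infinite continuations lie in $O_j$. Then append $q_j$. The tuple is again good, and the limiting sequence is as required.

*Step 3: one map that works at every point.* For $q\in Q$ and a binary word $\sigma$, put $q^\sigma(s):=q(\sigma s)$. Let $s[k]$ be the word obtained from the first $k$ digits of $s$ by changing the last one. I claim that some $q\in Q$ satisfies
$$(q(s),q^{s[1]},\dots,q^{s[k]})\in D_k\quad\text{for all }s\in\mathcal C\text{ and }k\ge0.\tag{C}$$

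Fix a word $\sigma$ of length $k$. The cylinders of $\sigma,\sigma[1],\dots,\sigma[k]$ partition $\mathcal C$. Hence $q\mapsto(q^\sigma,q^{\sigma[1]},\dots,q^{\sigma[k]})$ is a homeomorphism from $Q$ onto $Q^{k+1}$. Under it, requirement (C) for this $k$ and all $s\supseteq\sigma$ becomes
$$(q_0(v),q_1,\dots,q_k)\in D_k\quad\text{for all }v\in\mathcal C.$$
This is a $G_\delta$ condition by compactness. For comeager many $(q_1,\dots,q_k)$, the section of $D_k$ is comeager in $H$, and then (M1) gives the condition for comeager many $q_0$. So the condition is comeager. Intersecting over all $\sigma$ proves the claim.

*Step 4: a grid.* Fix $q$ satisfying (C). For every $s$, the cylinders of the words $s[k]$ partition $\mathcal C\setminus\{s\}$, so $m_q=\sum_{k\ge1}2^{-k}m_{q^{s[k]}}$. By Step 2, $q(s)\in H_0$ and some $x$ satisfies
$$m_{q(s)}(R_x)=1\quad\text{and}\quad m_q(R_x)=0.$$
By the Jankov–von Neumann theorem, a Borel map $s\mapsto x(s)$ selects such an $x$ for $\lambda$-almost every $s$.

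Put $y(s,u):=f(q(s)(u))$, which is injective in $u$. The first equality gives $y(s,u)\in R_{x(s)}$ for almost all $(s,u)$. The second gives $y(s,u)\notin R_{x(s')}$ for almost all $(s,s',u)$. Lemma 1 yields a grid, a contradiction. ∎

*Proof of Theorem 1.* All three conditions hold if $\Omega$ is countable. Otherwise, a Borel isomorphism lets us assume $\Omega=\mathcal C$.

(1) ⇒ (2). Suppose $(x,y)$ is a grid. Take a Borel set $A\subseteq\mathcal C^2$ whose projection on the first coordinate is not Borel. The set $E:=\Omega\setminus y(A)$ is an event by Lusin–Souslin. But $x^{-1}(\Omega\setminus K(E))$ is that projection, so $K(E)\notin\Sigma$.

(2) ⇒ (3). Define $R$ by $R_\omega:=P(\omega)\cap F$. In a grid for $R$, every $y(s,u)$ lies in $F$, so it is also a grid for $P$. Thus $R$ has none. Take $f_1,f_2,\dots$ from Lemma 2 and a measure $\nu_n$ for each $f_n$ from Lemma 3. Put $\nu_F:=\sum_{n\ge1}2^{-n}\nu_n$.

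(3) ⇒ (1). The set $S_F:=\{\omega\mid\nu_F(P(\omega)\cap F)>0\}$ is Borel. Outside $S_F$, every $P(\omega)\cap F$ is countable. By Lusin–Novikov, the set $S'_F$ of states outside $S_F$ at which it is non-empty is Borel. Hence $\{\omega\mid P(\omega)\cap F\ne\emptyset\}=S_F\cup S'_F$ is Borel. ∎

### A.3 Proofs of the Corollaries

*Corollary 1.* For part 1, replace a prior $\mu$ by $(1-\varepsilon)\mu+\varepsilon\nu_\Omega$. For part 2, Self-Evidence implies that states with different types have disjoint information sets. A disjoint family of sets of positive $\nu_\Omega$-measure is countable. Each remaining type is concentrated on a countable set by Entailment. ∎

*Corollary 2.* The "if" part holds because $B^1(E)$ is an event. Conversely, assume Measurability. For an event $F$, define a kernel $t_F$ on $S_F\cup S'_F$. On $S_F$ it is $\nu_F(\cdot\mid P(\omega)\cap F)$. On $S'_F$ it is the point mass at a Lusin–Novikov selection from $P(\omega)\cap F$.

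Let $t$ equal $t_{E^c}$ outside $K(E)$ and $t_\Omega$ on $K(E)$. It satisfies Entailment, and $t(\cdot,E)$ is the indicator of $K(E)$. Finally, a Borel relation whose sections have positive probability under a Markov kernel admits a Borel selection [1]. Apply this to $t_{E^c}$. ∎

*Corollary 3.* (1) ⇒ (2). Given a grid for $\hat P$, fixing $u$ and projecting to $\Omega$ gives a Cantor diagonal for $P$. So $\hat P$ has no grid, and Theorem 1 applies.

(2) ⇒ (3). Apply Theorem 1 to $\hat P$ and the events $E^c\times\mathcal C$ and $\Omega\times\mathcal C$. Let $\mu$ be the average of the $\Omega$-marginals of the two measures. The product of a non-empty set with $\mathcal C$ is uncountable. Hence $\mu$ is positive on every $P(\omega)$ and on every non-empty $P(\omega)\setminus E$.

(3) ⇒ (1). If $(x,y)$ is a Cantor diagonal, then $y$ is injective and $E:=\Omega\setminus y(\mathcal C)$ is an event. Since $P(x(s))\setminus E=\{y(s)\}$, every $y(s)$ would be an atom of $\mu$. This is impossible. ∎

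### A.4 Examples

**Example 1.** Let $\Omega=\mathbb R^d$ and $P(\omega):=\{\omega'\mid\omega'\ge\omega\}$, in the coordinatewise order. For $d=1$ the information sets are nested, so there is no grid. For $d\ge3$, view $\mathcal C$ as a subset of $[0,1]$. Then $x(s)=(s,-s,0,\dots,0)$ and $y(s,u)=(s,-s,u,0,\dots,0)$ form a grid.

Suppose there is a grid for $d=2$. The points $x(s)$ are pairwise incomparable. For each $s$, choose $u$ and a coordinate $i$ with $y_i(s,u)>x_i(s)$. No $x_i(s')$ lies in $(x_i(s),y_i(s,u)]$, since incomparability would then give $x(s')\le y(s,u)$. For each $i$ the chosen intervals are therefore disjoint, and so countable in number. This contradicts the uncountability of $\mathcal C$. Thus Measurability holds iff $d\le2$.

**Example 2.** Let $R\subseteq X\times Y$ be a Borel relation between standard Borel spaces. Let $\Omega$ be the disjoint union of $[0,1]$, $X$, and $Y$. Let $\mu$ be Lebesgue measure on $[0,1]$, and let every type equal $\mu$. Put
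$$P(\omega):=\begin{cases}[0,1]\cup\{\omega\}\cup R_\omega&\text{if }\omega\in X,\\ [0,1]\cup\{\omega\}&\text{otherwise.}\end{cases}$$
This Borel correspondence is reflexive and transitive, and the four conditions of Section 2.2 hold. The set $X\setminus K(\Omega\setminus Y)$ is the projection of $R$. So Measurability fails whenever that projection is not Borel.

If $P$ has a grid, then $R$ has a diagonal of size three. Indeed, no $y(s,u)$ lies in $[0,1]$, which is contained in all information sets. For each $s$, choose $u_s$ with $y(s,u_s)\ne x(s)$. Then $x(s)\in X$ and $y(s,u_s)\in R_{x(s)}$, and any three values of $s$ give the diagonal.

### A.5 Proof of Theorem 2

Friedman [4] proved that the following Borel diagonalization statement is not provable in ZC (see also [8] for background).

> **(BD)** Let $\sim$ be a Borel equivalence relation on $\mathcal C$. Let $\Gamma:\mathcal C^{\mathbb N}\to\mathcal C$ be Borel, with $\Gamma(a)\sim\Gamma(b)$ whenever the sequences $a$ and $b$ meet the same equivalence classes. Then $\Gamma(a)\sim a_n$ for some $a$ and $n$.

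Work in ZC, and suppose $(\sim,\Gamma)$ is a counterexample to (BD). I construct a Borel relation with no diagonal of size three and a non-Borel projection. It refutes statement 1, with $E=\emptyset$. By Example 2 it also refutes statement 2. Hence each statement implies (BD) in ZC, which proves the theorem.

*Step 1: towers.* Fix $c\in\mathcal C$. Given a strict linear order $\prec$ on $\mathbb N$ and $a\in\mathcal C^{\mathbb N}$, define the sequence $a^n$ as follows. Its first term is $a^n_0:=c$. Its term $a^n_{m+1}$ is $a_m$ if $m\prec n$, and $c$ otherwise. Call $(\prec,a)$ a *tower* if $a_n\sim\Gamma(a^n)$ for all $n$. The towers form a Borel set $X$.

The terms of a tower are pairwise inequivalent. I regard a tower as a linearly ordered set of equivalence classes, each determined by the set of its predecessors. Every well-order of $\mathbb N$ carries a tower. The recursion that builds it takes values in the fixed set $\mathcal C$, so it does not use replacement.

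For towers $x$ and $y$, let $x\wedge y$ be their longest common initial segment. Two facts follow from the definitions.

**(T1)** If $x\wedge y\subsetneq x\wedge z$, then $y\wedge z=x\wedge y$.

**(T2)** The segment $x\wedge y$ cannot have an immediate successor in both $x$ and $y$, because the two successors would be the same class.

An initial segment is a *gap* of $x$ if the rest of $x$ is non-empty and has no least element. Define
$$R:=\{(x,y)\in X^2\mid x\wedge y\text{ is a gap of }x\}.$$
A term of $x$ belongs to $x\wedge y$ iff $\sim$ induces an order isomorphism between the terms up to it and the terms up to some term of $y$. Thus $R$ is defined from Borel conditions by quantification over $\mathbb N$, and it is Borel.

*Step 2: the projection is not Borel.* A well-ordered tower has no gap. If $x$ is not well-ordered, its longest well-ordered initial segment $I$ is a gap. Let $y$ be a well-ordered tower longer than $I$. By induction along $I$, the tower $y$ begins with $I$, and so $x\wedge y=I$.

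The complement of the projection of $R$ is therefore the set of well-ordered towers. If it were Borel, the set of well-orders of $\mathbb N$ would be analytic, which it is not [10].

*Step 3: there is no diagonal of size three.* Suppose $(x_i,y_j)\in R$ iff $i=j$, for $i,j\in\{1,2,3\}$. Put $I_i:=x_i\wedge y_i$, which is a gap of $x_i$. Fix $i\ne j$ and put $J:=y_i\wedge y_j$.

If $I_i\subsetneq J$, then (T1) gives $x_i\wedge y_j=I_i$, so $(x_i,y_j)\in R$. Hence $J\subseteq I_i$, and likewise $J\subseteq I_j$.

Suppose $J\subsetneq I_i$. By (T1), $x_i\wedge y_j=J$. Since this is not a gap of $x_i$, it has an immediate successor in $x_i$. That successor lies in $I_i$, so it is also the immediate successor of $J$ in $y_i$. By (T2), $J$ has no immediate successor in $y_j$.

It has none in $x_j$ either: either $J=I_j$, which is a gap of $x_j$, or $x_j$ and $y_j$ share an initial segment longer than $J$. Thus $J$ is a gap of $x_j$. Since $J$ has an immediate successor in $y_i$ and none in $x_j$, we have $x_j\wedge y_i=J$. So $(x_j,y_i)\in R$, a contradiction.

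Consequently $I_i=y_i\wedge y_j=I_j$ whenever $i\ne j$. Call this common segment $I$. Both $x_1\wedge y_2$ and $x_1\wedge y_3$ contain $I$. Neither is a gap of $x_1$, so both are longer than $I$. Hence $y_2\wedge y_3$ is longer than $I$, a contradiction. ∎
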